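\documentclass{scrartcl}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EXP}{\mathbf{E}}
\newcommand{\PROB}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pri}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bfseries On the computing time of projection pursuit estimates with few
directions under the strong exponential time hypothesis\par}
\vspace{0.5cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}\\
We study the estimation of a sum of $r$ ridge functions of smoothness $p$ in a
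fixed dimension $d\geq2$, where the design is bounded but otherwise arbitrary.
For $p\leq1$, Braun, Kohler and Walk (2019) reach the univariate rate
$n^{-2p/(2p+1)}$, up to a logarithmic factor, by restarting gradient descent from
about $n^{rd/(2p+1)}$ random choices of directions. We show that, under the
randomized strong exponential time hypothesis, this search can hardly be
shortened. The result covers every estimate which is a possibly truncated sum of
$O((\log n)^{1/(2r+3)})$ ridge functions with arbitrary link functions. If its
directions are computed in time $O(n^\tau)$, $\tau\geq1$, by any algorithm, then
for each $\kappa>2p\tau/(r(d-1))$ it misses the rate $n^{-\kappa}$ for some fixed
noiseless distribution in the model. Hence the univariate rate requires
$\tau\geq r(d-1)/(2p+1)$. For $p\leq1$ and bounded responses, the time
$n^{r(d-1)/(2p+1)+1}$ suffices up to logarithmic factors.

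\section{Introduction}

\subsection{Scope of this article}
Many rate of convergence results for neural networks concern least squares
estimates for which no efficient algorithm is known. Braun, Kohler and Walk (2019)
analyzed an estimate which is given by an explicit algorithm. They draw $r$
directions at random, attach a group of steep sigmoidal neurons to each of them,
run gradient descent, and keep the best of $I_n$ such runs. In a projection
pursuit model with $r$ terms, this estimate converges at a rate which does not
depend on the dimension $d$.

The dimension reappears in the number of runs, which is
$I_n\approx n^{rd/(2p+1)}$ up to logarithmic factors. Its size is pointed out in
Remark 1 of that paper. Since gradient descent hardly moves the inner weights
there, the directions are in effect guessed. So it is natural to expect that the
search can be avoided by an optimizer which really learns the directions, or by
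fitting more than $r$ of them.

In this article we show that, under a standard hypothesis of complexity theory,
neither a better optimizer nor a moderate number of extra directions helps in the
worst case. The factor $rd$ in the exponent can be replaced by $r(d-1)$, the
number of free parameters in $r$ unit vectors, but by nothing smaller.

\subsection{Nonparametric regression}
Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed
with values in $\R^d\times\R$, and let $m(x)=\EXP\{Y|X=x\}$. An estimate $m_n$ of
$m$ is constructed from $(X_1,Y_1),\dots,(X_n,Y_n)$, and its quality is measured by
\[
\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx).
\]

\begin{definition}
Write $p>0$ as $p=p_0+p_1$ with $p_0\in\N_0$ and $p_1\in(0,1]$. We call
$g:\R\to\R$ \textbf{$(p,C)$-smooth} if its derivative $g^{(p_0)}$ exists and
$|g^{(p_0)}(u)-g^{(p_0)}(v)|\leq C|u-v|^{p_1}$ for all $u,v\in\R$.
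The \textbf{projection pursuit model} $\M=\M(p,C,r,d)$ consists of all
distributions of $(X,Y)$ on $[-1,1]^d\times[-1,1]$ for which
\begin{equation}\label{model}
m(x)=\sum_{s=1}^r g_s(\bc_s^Tx)
\end{equation}
with unit vectors $\bc_s\in\R^d$ and $(p,C)$-smooth link functions $g_s$.
\end{definition}

As in Braun, Kohler and Walk (2019), boundedness is the only condition on the
distribution of $X$. By Stone (1982), the minimax rate in this model cannot be
faster than the univariate rate $n^{-2p/(2p+1)}$.

\subsection{Main result of this article}
We consider estimates which are possibly truncated sums of
$O((\log n)^{1/(2r+3)})$ ridge functions. In particular, any fixed number of
ridge functions is allowed, however large it is compared with $r$. Only the
computation of the directions is charged. The link functions need not be smooth,
and may even be supplied by an oracle which knows the distribution.

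The randomized strong exponential time hypothesis (SETH) says that the trivial
bound $2^N$ for deciding the satisfiability of a formula with $N$ variables and
clauses of length $k$ has the right exponent as $k\to\infty$. Under this
hypothesis we prove that, if the directions are computed in time $O(n^\tau)$ with
$\tau\geq1$, the rate $n^{-\kappa}$ can hold for all distributions in $\M$ only if
\[
\kappa\leq\frac{2p\,\tau}{r(d-1)}.
\]
This is true for all $r\geq1$, $d\geq2$ and $p>0$, and the constant in the rate
may depend on the distribution. Conversely, for $p\leq1$ a search over a grid of
directions achieves
\[
\kappa=\min\left\{\frac{2p}{2p+1},\ \frac{2p\,\tau}{r(d-1)+2p+1}\right\}
\]
in time $n^\tau$, up to logarithmic factors. So for $p\leq1$ and under SETH, the
exponent of the time which such estimates need for the univariate rate lies between
\[
\frac{r(d-1)}{2p+1}\qquad\mbox{and}\qquad\frac{r(d-1)}{2p+1}+1.
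\]

The proof stores a truth assignment in the $r$ directions. At resolution $1/K$
they carry $r(d-1)\log_2K$ bits. In order to get the stated exponent we have to
use almost all of these bits, and a single violated clause has to cause an $L_2$
error of $K^{-2p-o(1)}$. We achieve both by coding the bits as residues modulo
primes, and by reading a few residues at a time with a periodic arrangement of
small cubes. The main difficulty is that the estimate may return additional
directions, none of which has to be a valid code. We handle this by simultaneous
Diophantine approximation and a random choice of the periodic arrangement.

\subsection{Discussion of related results}
Projection pursuit regression goes back to Friedman and Stuetzle (1981). Least
squares estimates achieve the univariate rate up to a logarithmic factor, see
Section 22.3 in Gy\"orfi et al. (2002). Ga\"iffas and Lecu\'e (2007) aggregate over
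a grid of directions in the single index model. Braun, Kohler and Krzy\.zak (2019)
extend the random search of Braun, Kohler and Walk (2019) to all $p>0$ with deeper
networks, again using about $n^{rd/(2p+1)}$ repetitions. None of these papers
bounds the computing time from below.

The closest lower bounds known to us concern the training of networks with a
prescribed activation function and width, starting with Blum and Rivest (1992).
Under the exponential time hypothesis, Froese, Hertrich and Niedermeier (2022)
exclude the time $n^{o(d)}$ for minimizing the empirical risk of a ReLU network.
Froese and Hertrich (2023) show that this problem is NP-hard for $d=2$ if the
width is part of the input. Goel et al. (2021) study the dependence on the accuracy
when $d$ is unbounded. These results do not give the exponent of $n$ for fixed $r$
and $d$, and they do not allow arbitrary link functions. For growing $d$ there
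are also lower bounds based on lattice problems (Song, Zadik and Bruna (2021)),
bounds for statistical query algorithms (Oko et al. (2024)), and bounds for
stochastic gradient descent (Barzilai and Shamir (2026)). They hold for regular
designs such as the Gaussian one, and address a different regime from ours.

Several ideas in our proof are borrowed. Deriving the hardness of learning with a
restricted form of output from worst-case hardness is due to Pitt and Valiant
(1988). P\u{a}tra\c{s}cu and Williams (2010) split the variables of a formula into
$r$ groups to show that exhaustive search for a dominating set of size $r$ is
essentially optimal under SETH. Karthik, Laekhanukit and Manurangsi (2019) and Lin
(2019) extended this to solutions of larger size. Our tests follow the principle,
familiar from such reductions to set cover, of including one constraint for each
way in which a short list can fail. In those problems the set system can be chosen
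freely, whereas here it has to be realized by ridge functions in $\R^d$ without
loss in the exponent. Coding truth values by residues modulo primes appears, e.g.,
in Plaisted (1984). That mixed differences annihilate sums of ridge functions is
classical, see Diaconis and Shahshahani (1984) and Pinkus (2015). Gluing infinitely
many hard distributions into one is the usual route to individual lower rates, see
Chapter 3 in Gy\"orfi et al. (2002). Our upper bound combines known tools, mainly a
theorem of Bach and Moulines (2013), and is included to show how sharp the lower
bound is.

\subsection{Notation}
We write $\|x\|$, $\|x\|_1$ and $\|x\|_\infty$ for the Euclidean, the $\ell_1$ and
the maximum norm of a vector, $x^{(i)}$ for its components, and $e_i$ for the unit
vectors. For $\alpha\in\R^{d-1}$ and $u\in\R$, $(\alpha,u)$ is the vector in $\R^d$
with last component $u$. The distance from $u$ to the nearest integer is
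$\dist(u,\Z)$, and $T_\beta u$ is the point of $[-\beta,\beta]$ closest to $u$.
By $\|g\|_{(p)}$ we denote the smallest $C$ such that $g$ is $(p,C)$-smooth and
$g,g',\dots,g^{(p_0)}$ are bounded in absolute value by $C$. Cubes are closed, are
parallel to the axes and have positive side length.

\subsection{Outline}
Section \ref{se2} describes the estimates and the model of computation. The results
are stated in Section \ref{se3} and proven in Section \ref{se4}.

\section{Definition of the estimates}\label{se2}
An algorithm is a probabilistic random access machine, and its time is counted in
bit operations. It receives $n$ and can ask for any binary digit of $u+1$, where
$u\in[-1,1]$ is any component of the data.

\begin{definition}\label{de2}
A sequence $(m_n)$ is an \textbf{estimate with few directions and computing time
$O(n^\tau)$} if
\begin{equation}\label{form}
m_n(x)=T_{\beta_n}\sum_{j=1}^{R_n}\hat g_j(\hat\bc_j^Tx),
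\end{equation}
where $\beta_n\in[1,\infty]$, $R_n=O((\log n)^{1/(2r+3)})$, and
$\hat\bc_1,\dots,\hat\bc_{R_n}\in\Q^d$ are the output of an algorithm which stops on
all data after time $O(n^\tau)$. The functions $\hat g_j:\R\to\R$ are arbitrary
Borel functions. They may depend on the data, on the random choices of the
algorithm and on the distribution of $(X,Y)$.
\end{definition}

The vectors $\hat\bc_j$ need not be normalized, and $\beta_n=\infty$ means that
there is no truncation. For bounded data, the estimate of Braun, Kohler and Walk
(2019) has the form (\ref{form}) with $R_n=r$, up to a term which is exponentially
small in $n$ uniformly on $[-1,1]^d$. This is because, by their Lemmas 7 and 8, the
inner weights move by an exponentially small amount. Such a term has no influence
on a polynomial rate of convergence.

Next we state the hypothesis. A $k$-CNF formula is a conjunction of distinct
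clauses, each of which is a disjunction of at most $k$ variables or negated
variables. Let $\sigma_k$ be the infimum of all $\sigma>0$ such that some algorithm
decides, in time $O(2^{\sigma N})$ and with error probability at most $1/3$, whether
a $k$-CNF formula with $N$ variables is satisfiable. Set
\[
\sigma_\infty=\sup_{k\geq3}\sigma_k\in[0,1].
\]
SETH is the statement $\sigma_\infty=1$. The weaker randomized exponential time
hypothesis (ETH) is the statement $\sigma_3>0$ (cf. Impagliazzo and Paturi (2001)).

Finally we define the estimate for the upper bound. It has two given parameters
$K,n_0\in\N$ with $2n_0\leq n$. Let $\mathcal C_K$ be the set of all
$\bc\in K^{-1}\Z^d$ with $\|\bc\|_\infty=1$, so that
$|\mathcal C_K|\leq2d(2K+1)^{d-1}$. For each
$(\bar\bc_1,\dots,\bar\bc_r)\in\mathcal C_K^r$ let $\phi(x)$ be the vector with
components
\[
\phi_{s,l}(x)=\max\{0,\,1-|K\bar\bc_s^Tx-l|\}\qquad(s=1,\dots,r,\ l=-dK,\dots,dK).
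\]
Starting from $\ba_0=0$, make one pass of stochastic gradient descent,
\begin{equation}\label{sgd}
\ba_t=\ba_{t-1}-\frac1{4r}\bigl(\ba_{t-1}^T\phi(X_t)-Y_t\bigr)\phi(X_t)
\qquad(t=1,\dots,n_0),
\end{equation}
and form the candidate $T_1(\bar\ba^T\phi)$, where
$\bar\ba=n_0^{-1}\sum_{t=0}^{n_0-1}\ba_t$. Let $m_n^*$ be a candidate with minimal
empirical $L_2$ risk on the observations $n_0+1,\dots,2n_0$. All computations use
$\lceil c_1\log n\rceil$ binary digits, where $c_1$ is a sufficiently large constant.

\section{Main results}\label{se3}

\begin{theorem}\label{th1}
Let $d\geq2$, $r\in\N$, $p>0$, $C>0$, $\tau\geq1$ and $\kappa>0$, and assume
\begin{equation}\label{cond}
2p\,\tau<\sigma_\infty\cdot\kappa\cdot r(d-1).
\end{equation}
Let $(m_n)$ be an estimate with few directions and computing time $O(n^\tau)$. Then
there is a distribution in $\M(p,C,r,d)$ such that $X$ has a Lebesgue density,
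$Y=m(X)$ almost surely, and
\[
\limsup_{n\to\infty}\ n^\kappa\cdot\EXP\int|m_n(x)-m(x)|^2\,\PROB_X(dx)=\infty.
\]
\end{theorem}

Letting $\kappa$ increase to $2p/(2p+1)$ gives the following consequence.

\begin{corollary}\label{co1}
Let $d\geq2$ and $\tau\geq1$. Suppose that an estimate with few directions and
computing time $O(n^\tau)$ achieves the rate $n^{-2p/(2p+1)}$, up to a power of
$\log n$, for every distribution in $\M(p,C,r,d)$. If SETH holds, then
\[
\tau\geq\frac{r(d-1)}{2p+1}.
\]
If only ETH holds, then $\tau\geq\sigma_3\cdot r(d-1)/(2p+1)$, where $\sigma_3>0$ is
an absolute constant.
\end{corollary}

The upper bound needs no hypothesis from complexity theory.

\begin{theorem}\label{th2}
Let $p\in(0,1]$, $\tau\geq1$ and $n\geq2$, and set
\[
\zeta=\min\left\{\frac1{2p+1},\frac{\tau}{r(d-1)+2p+1}\right\},\quad
K=\lceil n^\zeta\rceil,\quad
n_0=\min\{\lfloor n/2\rfloor,\lceil K^{2p+1}\rceil\}.
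\]
Then $m_n^*$ is a truncated sum of $r$ ridge functions, its directions and link
functions are computed in time $O(n^\tau(\log n)^{c_2})$, and for every distribution
in $\M(p,C,r,d)$
\[
\EXP\int|m_n^*(x)-m(x)|^2\,\PROB_X(dx)\leq c_3\cdot n^{-2p\zeta}.
\]
Here $c_2$ and $c_3$ depend only on $p$, $C$, $r$ and $d$. In particular,
$\tau=r(d-1)/(2p+1)+1$ yields the rate $n^{-2p/(2p+1)}$.
\end{theorem}

\noindent\textbf{Remark 1.}
For $p\leq1$ the times in Corollary \ref{co1} (under SETH) and Theorem \ref{th2}
differ by a factor $n$, which is the cost of reading the data once. We do not know
where in this range the exact exponent lies. For example, if $p=1$, $d=10$ and
$r=5$, then it lies between $15$ and $16$, whether the estimate fits five ridge
functions or five million.

\medskip
\noindent\textbf{Remark 2.}
Some restriction on the form of the estimate is necessary in Theorem \ref{th1}. For
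$p=1$ the cubic partitioning estimate can be computed in nearly linear time and
achieves the rate $n^{-2/(2+d)}$ (Theorem 4.3 in Gy\"orfi et al. (2002)). If
$r(d-1)>d+2$ and SETH holds, this is faster than the worst-case rate of every nearly
linear time estimate with few directions. With this amount of computing time it is
therefore better to ignore the model than to fit it.

\medskip
\noindent\textbf{Remark 3.}
The design in Theorem \ref{th1} depends on the algorithm and is very irregular. So
the theorem limits results which, like that of Braun, Kohler and Walk (2019), hold
for all bounded designs. It says nothing about a prescribed design such as the
uniform one, or about networks whose neurons use polynomially many unrelated
directions.

\section{Proofs}\label{se4}
Until the end of the proof of Theorem \ref{th1} its assumptions are in force. By
(\ref{cond}) we can fix rational numbers $\omega,\lambda$ and an integer $k\geq3$ with
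\begin{equation}\label{const}
\omega>\frac{p}{r(d-1)},\qquad\kappa\lambda>2\omega,\qquad\lambda\tau<\sigma_k.
\end{equation}
Throughout, $\Phi$ is a $k$-CNF formula with $N$ variables, and $N$ is sufficiently
large. All asymptotic statements refer to $N\to\infty$ and are uniform in $\Phi$.

\subsection{Coding of assignments by directions}
Set
\[
R=\lceil N^{1/(2r+3)}\log N\rceil,\quad b=\lceil N^{1/(2r+2)}\rceil,\quad
S=kR^r,\quad B=2^{b+R+2}S.
\]
Then $R=o(b)$ and $R^{2r+1}b=o(N)$. By the prime number theorem we can choose
disjoint sets $\Pri_1,\dots,\Pri_{d-1}$, each consisting of
$\lceil N/(r(d-1)b)\rceil$ primes from $[B,2B]$. We take the smallest such primes in
increasing order. They can be found in time $2^{o(N)}$. Let $\Pri$ be the union of
these sets. For $V\subseteq\Pri$ write $\Pi_V=\prod_{q\in V}q$, and set
$K_i=N\cdot\Pi_{\Pri_i}$ and $K_*=\max_iK_i$. Since $\log_2B=b+O(R)$, we have
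\begin{equation}\label{Ksize}
\log_2K_*=\frac{N}{r(d-1)}+o(N).
\end{equation}

A \emph{word} is a vector $z=(z_q)_{q\in\Pri}$ with $z_q\in\{0,\dots,2^b-1\}$. An
$r$-tuple of words has at least $N$ binary digits. We assign a different digit to
each variable of $\Phi$, so that each $r$-tuple of words defines a truth assignment
and each variable is located at some prime. A clause is \emph{inside}
$V\subseteq\Pri$ if all of its variables are located at primes in $V$.

For $q\in\Pri_i$ let $\xi_q=(K_i/q)\,e_i\in\Z^{d-1}$. We say that
$\alpha\in\R^{d-1}$ \emph{represents} the word $z$ if
\[
\xi_q^T\alpha-z_q/q\in\Z\qquad(q\in\Pri).
\]
This holds if $\alpha^{(i)}=y_i/K_i$ for integers $y_i$ with $y_i\equiv z_q\pmod q$
for all $q\in\Pri_i$. By the Chinese remainder theorem, the vectors which represent
a given word therefore include a translate of $N^{-1}\Z^{d-1}$.

We also need the integers
\[
\Lambda=16dR,\quad\Pi=(2B)^S,\quad M=\Lambda(R+1)S\,\Pi^2,\quad
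Q_0=M^{R(d-1)},\quad D_0=(R+1)Q_0\Pi.
\]
Here $\log\Pi=O(R^rb)$ and $\log D_0=O(R^{r+1}b)$, so all of them are $2^{o(N)}$.

\begin{definition}
A \textbf{test} consists of a set $V\subseteq\Pri$ with $|V|\leq S$, a multiple
$D\in\{1,\dots,D_0\}$ of $\Pi_V$, and
\[
a_j\in\{0,\dots,\Pi_V-1\}^V,\qquad
\delta_j\in\{0,1/D,\dots,(D-1)/D\}\qquad(j=1,\dots,R).
\]
A word $z$ \textbf{passes} the test if
\begin{equation}\label{pass}
\sum_{j\in J}\Bigl(\sum_{q\in V}a_{j,q}\frac{z_q}{q}-\delta_j\Bigr)\notin\Z
\qquad\mbox{for all nonempty }J\subseteq\{1,\dots,R\}.
\end{equation}
The test is \textbf{admissible} if every $r$-tuple of words which satisfies all
clauses of $\Phi$ inside $V$ contains a word which passes it.
\end{definition}

The number of tests is at most
\[
G=(|\Pri|+1)^S\cdot D_0^{R+1}\cdot\Pi^{SR}=2^{O(R^{2r+1}b)}=2^{o(N)}.
\]
Admissibility involves only the restrictions of the words to $V$, and there are at
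most $2^{rSb}$ tuples of such restrictions. Hence the list of all admissible tests
can be computed from $\Phi$ in time $2^{o(N)}$. It is not empty, since every word
passes the test with $V=\emptyset$, $D=R+1$ and all $\delta_j=1/D$. With a test we
associate the vectors
\[
\eta_j=\sum_{q\in V}a_{j,q}\,\xi_q\qquad(j=1,\dots,R),
\]
which satisfy $\|\eta_j\|_1\leq S\,\Pi K_*$.

\subsection{Decoding of arbitrary directions}
Let $\hat\bc_1,\dots,\hat\bc_R\in\Q^d$ be arbitrary. We call $j$ \emph{regular} if
$\hat\bc_j$ is a nonzero multiple of a vector $(\hat\alpha_j,1)$ with
$\|\hat\alpha_j\|_\infty\leq\Lambda$.

Dirichlet's approximation theorem says that for any real numbers $u_1,\dots,u_t$
there is a $Q\in\{1,\dots,M^t\}$ with $\dist(Qu_i,\Z)\leq1/M$ for all $i$. So there
is a smallest $Q\in\{1,\dots,Q_0\}$ such that, for suitable integers $y_{j,i}$,
\[
|QK_i\hat\alpha_j^{(i)}-y_{j,i}|\leq1/M\qquad(j\mbox{ regular},\ i=1,\dots,d-1).
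\]
For regular $j$ and $q\in\Pri_i$ set $\varphi_{j,q}=y_{j,i}/(Qq)$. Then
\begin{equation}\label{phi}
|\xi_q^T\hat\alpha_j-\varphi_{j,q}|\leq\frac1{MQ}.
\end{equation}
There is at most one $u\in\{0,\dots,2^b-1\}$ for which the reduced denominator of
$u/q-\varphi_{j,q}$ is not divisible by $q$, because for two different values the
difference $(u-u')/q$ has reduced denominator $q$. Let $\hat z_{j,q}$ be this value
if it exists, and $0$ otherwise. If $j$ is not regular, let $\hat z_j$ be the zero
word.

We say that $\hat\bc_1,\dots,\hat\bc_R$ \emph{solve} $\Phi$ if at least one of the
$R^r$ tuples $(\hat z_{j_1},\dots,\hat z_{j_r})$ satisfies $\Phi$. Our first lemma
shows that otherwise some admissible test is matched to all $R$ directions at once.

\begin{lemma}\label{le1}
If $\hat\bc_1,\dots,\hat\bc_R$ do not solve $\Phi$, then there is an admissible test
such that
\begin{equation}\label{match}
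\dist(\eta_j^T\hat\alpha_j-\delta_j,\Z)\leq\frac1{\Lambda D}
\end{equation}
for all regular $j$, and such that $\eta_j=0$ and $\delta_j=1/D$ for all other $j$.
\end{lemma}

\noindent\textbf{Proof.}
For each of the $R^r$ decoded tuples choose a violated clause. Let $V$ be the set of
primes at which the variables of these clauses are located, so $|V|\leq S$. Call a
word \emph{new} if its restriction to $V$ differs from that of each of
$\hat z_1,\dots,\hat z_R$. A tuple without a new word agrees on $V$ with a decoded
tuple, and hence violates a clause inside $V$. So a test with this set $V$ is
admissible as soon as all new words pass it.

Set $D=(R+1)Q\,\Pi_V\leq D_0$. If $j$ is not regular, set $a_j=0$ and $\delta_j=1/D$.
For regular $j$ choose the $a_j$ independently and uniformly from
$\{0,\dots,\Pi_V-1\}^V$, and let $\delta_j$ be the fractional part of
$\sum_{q\in V}a_{j,q}\varphi_{j,q}$. This is a multiple of $1/(Q\,\Pi_V)=(R+1)/D$.
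By (\ref{phi}), for every outcome the left-hand side of (\ref{match}) is at most
\[
\frac{S\,\Pi_V}{MQ}=\frac{S(R+1)\Pi_V^2}{MD}\leq\frac1{\Lambda D}.
\]
It remains to show that with positive probability all new words satisfy (\ref{pass}).

Suppose first that $J$ contains exactly $t\geq1$ indices which are not regular. Then
$D$ times the sum in (\ref{pass}) is congruent to $-t$ modulo $R+1$. Since $t\leq R$
and $R+1$ divides $D$, the sum is not an integer.

Now let $J$ be a nonempty set of regular indices, and fix $j\in J$. For a new word
$z$ set
\[
W=\{q\in V:z_q\neq\hat z_{j,q}\}\neq\emptyset,\qquad
\vartheta=(z_q/q-\varphi_{j,q})_{q\in V}\in(\Q/\Z)^V.
\]
Given all $a_{j'}$ with $j'\neq j$, the sum in (\ref{pass}) is an integer only if
$a_j^T\vartheta$ takes one particular value modulo $1$. By the definition of
$\hat z_j$, every $q\in W$ divides the order of $\vartheta$. So some integer multiple
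$\vartheta'$ of $\vartheta$ has order exactly $\Pi_W$. The map
$a\mapsto a^T\vartheta'$ is a homomorphism from $(\Z/\Pi_V\Z)^V$ onto the cyclic
subgroup of $\Q/\Z$ of order $\Pi_W$, so $a_j^T\vartheta'$ is uniformly distributed
on this subgroup. Since $a_j^T\vartheta$ determines $a_j^T\vartheta'$, the sum in
(\ref{pass}) is an integer with probability at most $1/\Pi_W\leq B^{-|W|}$.

At most $2^{b|W|}$ restrictions of words to $V$ lead to a given $W$. Summing over $W$
and over $J$, we see that some new word fails the test with probability at most
\[
2^R\sum_{\emptyset\neq W\subseteq V}\Bigl(\frac{2^b}{B}\Bigr)^{|W|}
\leq2^R\Bigl(\Bigl(1+\frac{2^{-R-2}}{S}\Bigr)^S-1\Bigr)
\leq2^R\bigl(\exp(2^{-R-2})-1\bigr)\leq\frac12.
\]
\hfill$\Box$

\subsection{The distribution belonging to a formula}
Set
\[
L=R\,(S\,\Pi K_*\Lambda+2),\qquad H=11\,NLG,\qquad\theta=2^{-\lceil\omega N\rceil}.
\]
From (\ref{Ksize}) we get
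\begin{equation}\label{Hsize}
\log_2(D_0H)=\frac{N}{r(d-1)}+o(N).
\end{equation}
Fix a rational $x_0\in(0,1/2]$ and number the admissible tests by $1,2,\dots$. Choose
one of these numbers $\gamma$ uniformly at random, and let $D=D_\gamma$, $\eta_j$ and
$\delta_j$ belong to test $\gamma$. Given $\gamma$, choose independently and uniformly
\[
J\subseteq\{1,\dots,R\},\qquad\nu\in\{-2L,\dots,2L\},\qquad U\in[-h,h]^d,
\quad\mbox{where }h=\frac1{8dD}.
\]
Define
\[
Z=\sum_{j\in J}(\eta_j,-\delta_j)+\nu e_d+U,\qquad
X=x_0e_d+\frac{Z+8L\gamma e_d}{H},\qquad Y=\theta\cdot1_{\{J=\emptyset\}},
\]
and let $\mu_{\Phi,x_0}$ be the distribution of $(X,Y)$. Thus $Z$ lies near a vertex
of a periodically repeated parallelepiped, and $Y$ marks one of the vertices. The
definition does not use a satisfying assignment. We have
\begin{equation}\label{range}
\|Z\|_1\leq RS\,\Pi K_*+R+2L+1\leq3L\qquad\mbox{and}\qquad\|X-x_0e_d\|_1\leq1/N.
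\end{equation}

The next lemma shows that satisfiable formulas lead to projection pursuit models,
with some freedom left in the directions.

\begin{lemma}\label{le2}
There is a sequence $\epsilon_N\to0$ with the following property. Let $\Phi$ be
satisfiable, and let $A_1,\dots,A_r\subseteq[0,1]^{d-1}$ be cubes with side lengths
greater than $1/N$. Then there are cubes $A_s'\subseteq A_s$ and functions $g_s$
which vanish outside $I=[x_0-1/N,x_0+1/N]$ and satisfy
$\|g_s\|_{(p)}\leq\epsilon_N$, such that for all $\bc_s\in A_s'\times\{1\}$
$(s=1,\dots,r)$ we have, $\mu_{\Phi,x_0}$-almost surely,
\[
\bc_s^TX\in I\quad(s=1,\dots,r)\qquad\mbox{and}\qquad Y=\sum_{s=1}^rg_s(\bc_s^TX).
\]
\end{lemma}

\noindent\textbf{Proof.}
Choose an $r$-tuple of words which satisfies $\Phi$. The interior of $A_s$ contains a
vector $\alpha_s$ which represents the $s$-th word. Let $A_s'\subseteq A_s$ be a cube
with center $\alpha_s$ and side length at most $1/(24LD_0)$. For each admissible test
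$\gamma$ choose $s(\gamma)$ such that the $s(\gamma)$-th word passes it. Fix an
infinitely differentiable function $\chi$ which equals $1$ on $[-1/4,1/4]$ and
vanishes outside $(-1/2,1/2)$, and set
\[
g_s(u)=\theta\sum_{\gamma:\,s(\gamma)=s}\ \sum_{t=-2L}^{2L}
\chi\bigl(D_\gamma\cdot(H(u-x_0)-8L\gamma-t)\bigr).
\]
This function vanishes outside $I$. The integers $8L\gamma+t$ are distinct, so the
summands live on disjoint open intervals. Hence
$|g_s^{(i)}|\leq\theta(D_0H)^i\sup|\chi^{(i)}|$ for all $i$. Using this for
$i\leq p_0+1$, together with $\min\{1,v\}\leq v^{p_1}$ for $v\geq0$, we get
\[
\|g_s\|_{(p)}\leq c_4\,\theta\,(D_0H)^p=:\epsilon_N,
\]
where $c_4$ depends only on $\chi$ and $p$. By (\ref{const}) and (\ref{Hsize}),
$\epsilon_N\to0$.

Let $\bc_s\in A_s'\times\{1\}$. By (\ref{range}) we have $\bc_s^TX\in I$ and
$|\bc_s^TZ|\leq3L$. If test $\gamma$ is drawn, then
$H(\bc_s^TX-x_0)=8L\gamma+\bc_s^TZ$, so all summands belonging to other tests vanish
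at $\bc_s^TX$. Consequently
\begin{equation}\label{sumg}
\sum_{s=1}^rg_s(\bc_s^TX)
=\theta\sum_{t=-2L}^{2L}\chi\bigl(D\cdot(\bc_{s(\gamma)}^TZ-t)\bigr).
\end{equation}
Write $s=s(\gamma)$. Replacing $\bc_s$ by $(\alpha_s,1)$ changes $\bc_s^TZ$ by at most
$3L/(24LD_0)\leq1/(8D)$. Moreover $|(\alpha_s,1)^TU|\leq dh=1/(8D)$. So $\bc_s^TZ$ is
within distance $1/(4D)$ of
\[
\nu+\sum_{j\in J}(\eta_j^T\alpha_s-\delta_j).
\]
For $J=\emptyset$ this number is $\nu$, and (\ref{sumg}) equals $\theta$. For
$J\neq\emptyset$ it is congruent modulo $1$ to the sum in (\ref{pass}) for the $s$-th
word, which is a multiple of $1/D$ and not an integer. In this case
$\dist(\bc_s^TZ,\Z)\geq3/(4D)$, and (\ref{sumg}) equals $0$.
\hfill$\Box$

\medskip
In contrast, directions which do not solve $\Phi$ are useless for every choice of the
link functions.

\begin{lemma}\label{le3}
Assume that $\hat\bc_1,\dots,\hat\bc_R$ do not solve $\Phi$. Let
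$f(x)=\sum_{j=1}^R\hat g_j(\hat\bc_j^Tx)$ with Borel functions $\hat g_j:\R\to\R$,
and let $\beta\in[1,\infty]$. Then
\[
\int|T_\beta f(x)-y|^2\,\mu_{\Phi,x_0}(dx,dy)\geq\Delta_N
:=\frac{\theta^2}{2^{3R+d+1}\,G}=2^{-2\omega N-o(N)}.
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $\gamma$ be the number of the test from Lemma \ref{le1}.

\noindent\textit{First step.} For each $j$ we construct a vector
\[
v_j=(\eta_j,-\delta_j)+\nu_je_d+u_j\quad\mbox{with}\quad
\hat\bc_j^Tv_j=0,\quad\nu_j\in\Z,\quad|\nu_j|\leq\frac LR,\quad
\|u_j\|_\infty\leq\frac1{\Lambda D}=\frac h{2R}.
\]
If $j$ is regular, take $v_j=(\eta_j,-\eta_j^T\hat\alpha_j)$. It has the required form
by (\ref{match}) and $|\eta_j^T\hat\alpha_j|\leq S\,\Pi K_*\Lambda$. If $j$ is not
regular, then $\eta_j=0$ and $\delta_j=1/D$, and we take $\nu_j=0$. In case
$\hat\bc_j^{(d)}=0$ we set $u_j=0$. Otherwise there is an $i<d$ with
$|\hat\bc_j^{(i)}|>\Lambda|\hat\bc_j^{(d)}|$, and we set
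$u_j=\hat\bc_j^{(d)}e_i/(D\hat\bc_j^{(i)})$.

\noindent\textit{Second step.} The function
$F(x)=f(x_0e_d+(x+8L\gamma e_d)/H)$ is again a sum of ridge functions with directions
$\hat\bc_j$, and its $j$-th summand is invariant under translation by $v_j$. With
$v_J=\sum_{j\in J}v_j$ we therefore have
\[
\sum_{J\subseteq\{1,\dots,R\}}(-1)^{|J|}
\bigl(F(x+v_J)-\theta1_{\{J=\emptyset\}}\bigr)=-\theta\qquad(x\in\R^d).
\]
For each $x$, at least one term has absolute value at least $\theta2^{-R}$. Since
$\theta\leq1/2$, and $|T_\beta u-y|\geq\min\{|u-y|,1/2\}$ for $|y|\leq1/2$, we obtain
\begin{equation}\label{vertex}
\sum_{J\subseteq\{1,\dots,R\}}
\bigl|T_\beta F(x+v_J)-\theta1_{\{J=\emptyset\}}\bigr|^2\geq\theta^24^{-R}
\qquad(x\in\R^d).
\end{equation}

\noindent\textit{Third step.} Let $Z_0=\nu_0e_d+U_0$, where $\nu_0$ and $U_0$ are
independent and uniform on $\{-L,\dots,L\}$ and on $[-h/2,h/2]^d$. For each $J$ we
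have $|\sum_{j\in J}\nu_j|\leq L$ and $\|\sum_{j\in J}u_j\|_\infty\leq h/2$. So the
distribution of $Z_0+v_J$ is bounded by $2^{d+1}$ times the conditional distribution
of $Z$ given $\gamma$ and $J$. Inserting $x=Z_0$ in (\ref{vertex}) and taking
expectations gives
\[
\theta^24^{-R}\leq2^{d+1}\cdot2^R\cdot
\EXP\bigl\{|T_\beta f(X)-Y|^2\,\big|\,\mbox{test $\gamma$ is drawn}\bigr\}.
\]
Test $\gamma$ is drawn with probability at least $1/G$, which yields the assertion.
\hfill$\Box$

\subsection{A fast algorithm fails on some formulas}
Let $n(N)=2^{\lceil\lambda N\rceil}$. For large $N$ we have $R_{n(N)}\leq R$, and we
fill up the output of the algorithm from Definition \ref{de2} with zero vectors to
get exactly $R$ vectors.

Call a distribution on $[-1,1]^d\times[-1,1]$ \emph{simple} if it is a finite mixture,
with rational weights, of distributions under which $X$ is uniform on a cube with
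rational vertices and $Y$ is a dyadic rational constant. Each $\mu_{\Phi,x_0}$ is
simple.

\begin{lemma}\label{le4}
Let $\mu$ be simple, and let $w\in(0,1]$ and $x_0\in(0,1/2]$ be rational. Then for
infinitely many $N$ there is a satisfiable $k$-CNF formula $\Phi$ with $N$ variables
such that, with probability at least $1/4$, the directions computed from a sample of
size $n(N)$ of $(1-w)\mu+w\mu_{\Phi,x_0}$ do not solve $\Phi$.
\end{lemma}

\noindent\textbf{Proof.}
Suppose the contrary, and consider the following procedure, which contains $\mu$, $w$
and $x_0$ as constants. Given $\Phi$, list the admissible tests, simulate a sample of
size $n=n(N)$, compute the directions, and declare $\Phi$ satisfiable if and only if
they solve $\Phi$.

To simulate one observation, we first draw a component of the mixture. For
$\mu_{\Phi,x_0}$ this means drawing $\gamma$, $J$ and $\nu$. This can be done with
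polynomially many fair coins up to an error $2^{-N^2}$ in total variation. The
resulting cube has side length at least $2^{-O(N)}$. We choose uniformly one of the
dyadic cubes of side length $2^{-N^2}$ contained in it. All further digits of $X$ are
fair coins, which are tossed and stored when the algorithm asks for them. The total
variation error for the whole sample is at most $n\cdot2^{-N^2+O(N)}=o(1)$.

Listing the tests takes time $2^{o(N)}$. Since $\tau\geq1$, simulating the sample and
running the algorithm takes time $n^\tau2^{o(N)}$. The output has $O(n^\tau)$ bits and
$Q_0=2^{o(N)}$. So, with fast integer arithmetic, finding $Q$ by trial, decoding and
checking $R^r$ assignments also takes time $n^\tau2^{o(N)}$. The total time is
$2^{\lambda\tau N+o(N)}$.

The procedure never accepts an unsatisfiable formula. For all sufficiently large $N$ it
accepts each satisfiable formula with probability at least $3/4-o(1)\geq2/3$. The
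finitely many remaining $N$ are treated by trying all assignments. Hence
$\sigma_k\leq\lambda\tau$, which contradicts (\ref{const}).
\hfill$\Box$

\subsection{Proof of Theorem \ref{th1}}
We construct the distribution in stages $l=1,2,\dots$. Start with an arbitrary simple
distribution $\mu^{(0)}$, with $w_1=1$, and with $A_{s,0}=[0,1]^{d-1}$ for
$s=1,\dots,r$.

In stage $l$ apply Lemma \ref{le4} with $\mu=\mu^{(l-1)}$, $w=w_l$ and $x_0=2^{-l}$.
Among the infinitely many values of $N$ choose $N_l$, with formula $\Phi_l$, larger
than all earlier ones, such that all cubes $A_{s,l-1}$ have side length greater than
$1/N_l$ and such that, with $n_l=n(N_l)$,
\begin{equation}\label{stage}
N_l\geq2^{l+3},\qquad\epsilon_{N_l}\leq2^{-l}Cd^{-p/2},\qquad
n_l^\kappa\cdot w_l\cdot\Delta_{N_l}\geq l.
\end{equation}
The last condition can be met because $\kappa\lambda>2\omega$. Lemma \ref{le2} yields
cubes $A_{s,l}\subseteq A_{s,l-1}$ and functions $g_{s,l}$. Set
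\[
\mu_l=\mu_{\Phi_l,2^{-l}},\qquad
\mu^{(l)}=(1-w_l)\mu^{(l-1)}+w_l\mu_l,\qquad
w_{l+1}=\frac{2^{-l}}{8n_l}.
\]
Then $\mu^{(l)}$ is simple, so the construction can be continued.

We have $\sum_{t>l}w_t\leq1/(8n_l)$. Hence $\mu^{(l)}$ converges in total variation to
the probability measure
\[
\mu=\sum_{l=1}^\infty\pi_l\mu_l,\qquad\mbox{where }
\pi_l=w_l\prod_{t>l}(1-w_t)\geq\frac{w_l}2,
\]
and the total variation distance between $\mu$ and $\mu^{(l)}$ is at most $1/(8n_l)$.
Let $(X,Y)$ have distribution $\mu$. Then $(X,Y)\in[-1,1]^d\times[-1,1]$, and $X$ has
a density.

Next we show $\mu\in\M$. The cubes $A_{s,l}$ are compact and nested, so there is an
$\alpha_s\in\bigcap_lA_{s,l}$. Set $\bc_s=(\alpha_s,1)$ and $g_s=\sum_lg_{s,l}$. By
(\ref{stage}) this series and its first $p_0$ derivatives converge uniformly, and
$\|g_s\|_{(p)}\leq Cd^{-p/2}$. The intervals $[2^{-l}-1/N_l,2^{-l}+1/N_l]$ are
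disjoint. So Lemma \ref{le2} shows that, for every $l$, we have $\mu_l$-almost surely
\[
\sum_{s=1}^rg_s(\bc_s^TX)=\sum_{s=1}^rg_{s,l}(\bc_s^TX)=Y.
\]
Since $\|\bc_s\|\leq\sqrt d$, the functions $u\mapsto g_s(\|\bc_s\|u)$ are
$(p,C)$-smooth. Therefore (\ref{model}) holds with the unit vectors
$\bc_s/\|\bc_s\|$, and $Y=m(X)$ almost surely.

Finally, samples of size $n_l$ from $\mu$ and from $\mu^{(l)}$ have total variation
distance at most $1/8$. So under $\mu$ the directions of $m_{n_l}$ fail to solve
$\Phi_l$ with probability at least $1/4-1/8=1/8$. On this event Lemma \ref{le3} gives
\[
\int|m_{n_l}(x)-m(x)|^2\,\PROB_X(dx)
\geq\pi_l\int|m_{n_l}(x)-y|^2\,\mu_l(dx,dy)\geq\frac{w_l}2\,\Delta_{N_l}.
\]
By (\ref{stage}) we conclude
\[
n_l^\kappa\cdot\EXP\int|m_{n_l}(x)-m(x)|^2\,\PROB_X(dx)\geq\frac l{16}
\qquad(l\in\N),
\]
and the theorem follows.\hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
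We use the following special case of Theorem 1 in Bach and Moulines (2013).

\begin{lemma}\label{le5}
Let $\phi(X)$ take values in $\R^t$ and satisfy $\|\phi(X)\|^2\leq r$. Assume
$\EXP\{Y|X\}=\ba_*^T\phi(X)$ and $\operatorname{Var}\{Y|X\}\leq1$. Then the average
$\bar\ba$ of the iterates (\ref{sgd}) satisfies
\[
\EXP\int|(\bar\ba-\ba_*)^T\phi(x)|^2\,\PROB_X(dx)
\leq\frac4{n_0}\bigl(\sqrt t+\sqrt r\,\|\ba_*\|\bigr)^2.
\]
\end{lemma}

\noindent
In that paper $\EXP\{\phi(X)\phi(X)^T\}$ is assumed to be invertible. The general case
follows by working in the range of this matrix and projecting $\ba_*$ onto it. Below,
the constants depend only on $p$, $C$, $r$ and $d$, and $\|\cdot\|_X$ is the norm of
$L_2(\PROB_X)$.

\medskip
\noindent\textit{First step: a good tuple of directions.}
Rescale the directions in (\ref{model}) so that $\|\bc_s\|_\infty=1$. This does not
increase the H\"older constants. By adding constants to the link functions we may
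assume $g_s(0)=m(0)/r$. Since $|m|\leq1$ at some point of $[-1,1]^d$, we then have
$|g_s|\leq c_5$ on $[-d,d]$. Choose $\bar\bc_s\in\mathcal C_K$ with
$\|\bar\bc_s-\bc_s\|_\infty\leq1/K$, and let $\ba_*$ have the components $g_s(l/K)$.
Then $\|\ba_*\|^2\leq c_6K$ and $\|\phi\|^2\leq r$. The function
$\rho=m-\ba_*^T\phi$ is bounded in absolute value on $[-1,1]^d$ by
$rC(1+d^p)K^{-p}$.

\medskip
\noindent\textit{Second step: the candidate for this tuple.}
The iterates are linear in the responses. So $\ba_t=\ba_t'+\ba_t''$, where $\ba_t'$
and $\ba_t''$ belong to the responses $Y_t-\rho(X_t)$ and $\rho(X_t)$, respectively.
Lemma \ref{le5} gives $\EXP\|(\bar\ba'-\ba_*)^T\phi\|_X^2\leq c_7K/n_0$. With
$u_t=(\ba_{t-1}'')^T\phi(X_t)$ and $\rho_t=\rho(X_t)$ we have
\[
\|\ba_t''\|^2-\|\ba_{t-1}''\|^2
\leq\frac{-2u_t(u_t-\rho_t)+(u_t-\rho_t)^2}{4r}=\frac{\rho_t^2-u_t^2}{4r}.
\]
Hence $\sum_tu_t^2\leq\sum_t\rho_t^2$. Since $X_t$ is independent of $\ba_{t-1}''$,
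Jensen's inequality yields $\EXP\|(\bar\ba'')^T\phi\|_X^2\leq\|\rho\|_X^2$. Truncation
does not increase the error, so the candidate $f_0$ for this tuple satisfies
\[
\EXP\|f_0-m\|_X^2\leq c_8\,(K/n_0+K^{-2p}).
\]

\medskip
\noindent\textit{Third step: rounding and selection.}
Each step (\ref{sgd}) is nonexpansive as a function of $\ba_{t-1}$, we have
$\|\ba_t\|\leq t$, and $\phi$ is Lipschitz continuous with constant $O(K)$. So for
large $c_1$, rounding changes each candidate uniformly, and each empirical risk, by at
most $1/n$.

Condition on the first $n_0$ observations. For a candidate $f$ let
$W_f=|f(X)-Y|^2-|m(X)-Y|^2$, and let $\bar W_f$ be its average over the next $n_0$
observations. Then $|W_f|\leq4$, $\EXP W_f=\|f-m\|_X^2$ and
$\EXP W_f^2\leq16\,\EXP W_f$. Bernstein's inequality gives
$\PROB\{\EXP W_f-2\bar W_f>u\}\leq\exp(-c_9n_0u)$ for $u>0$. By the union bound and
integration,
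\[
\EXP\max_f\bigl(\|f-m\|_X^2-2\bar W_f\bigr)
\leq\frac{1+r\log|\mathcal C_K|}{c_9\,n_0}.
\]
The selected candidate satisfies $\bar W_{m_n^*}\leq\bar W_{f_0}+2/n$. Together with
$n_0\geq c_{10}K^{2p+1}$ this implies
\[
\EXP\|m_n^*-m\|_X^2\leq c_{11}\Bigl(\frac K{n_0}+K^{-2p}+\frac1n\Bigr)
\leq c_3\,n^{-2p\zeta}.
\]

\medskip
\noindent\textit{Fourth step: computing time.}
Each vector $\phi(X_t)$ has at most $2r$ nonzero components, and
$\bar\ba=\sum_{t=1}^{n_0-1}(1-t/n_0)(\ba_t-\ba_{t-1})$. So a candidate and its
empirical risk need $O(n_0+K)=O(K^{2p+1})$ operations on numbers with $O(\log n)$
digits. There are $O(K^{r(d-1)})$ candidates, and $K^{r(d-1)+2p+1}=O(n^\tau)$.
\hfill$\Box$

\end{document}
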